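# The minimax cost of many latent factors in panel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a regression coefficient can be learned when it is confounded by many latent factors. We observe $N$ independent units at $T\le N$ time points. The outcome is linear in a treatment, up to noise and $R$ hidden factors that may have any strength and any dependence on the treatment. For bounded $R$, an error of order $(NT)^{-1/2}$ is known to be attainable in Gaussian models, but the optimal dependence on $R$ has been open. We settle it up to constants for all $R$ up to a constant fraction of $T$. (1) The minimax error is of order $R/(\sqrt{NT}\log R)$, and a polynomial-time estimate attains it. We also obtain the sharp rate for confounders that are only approximately of low rank. (2) If the treatment also follows a factor model and the noise is white, the minimax error is of order $R/(\sqrt{NT}\log^2R)$. The second rate is also the minimax rate for the noise level in a spiked covariance model.

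## 1 Introduction

Hidden variables that drive both a treatment and an outcome are a central obstacle to learning from observational data. When each unit is measured repeatedly, a common remedy is to describe these variables by latent factors. This approach underlies regression with interactive fixed effects [5, 23], matrix completion methods for causal panels [4, 12], and debiased machine learning with latent confounders [1, 9]. In its basic form, for each unit $i\in[N]$ and time $t\in[T]$ we observe a treatment $x_{i,t}$ and an outcome

$$
y_{i,t}=\beta x_{i,t}+\gamma_{i,t}+e_{i,t}. \tag{1}
$$

Here $e_{i,t}$ is noise, $\gamma_{i,t}$ is an unobserved confounder, and the goal is to estimate $\beta$. Some restriction on the confounder is needed to identify $\beta$. The usual one is that

$$
\gamma_{i,t}=\langle u_i,v_t\rangle\qquad\text{for latent vectors } u_i,v_t\in\mathbb R^R, \tag{2}
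$$

either exactly or approximately.

The problem is well understood when $R$ is fixed. If all factors are strong and $N\asymp T$, least squares has error of order $(NT)^{-1/2}$ [5, 19]. Without strong factors, nuclear norm regularization gives the rate $\min(N,T)^{-1/2}$ [20]. Armstrong, Weidner and Zeleneev [3] improve this to $\min(N,T)^{-1}$, with a bias bound proportional to $R$. In a Gaussian model where the treatment also has a factor structure, Zhu [27] shows that the minimax rate is $(NT)^{-1/2}$ regardless of factor strength.

Much less is known when $R$ grows, as it must when (2) approximates a non-linear model. Freeman and Weidner [13] study least squares with a growing number of factors under singular value decay, and the rate they prove for it is slower than $\min(N,T)^{-1/2}$. To our knowledge, no guarantee that allows weak factors improves on $R/\sqrt{NT}$, and no lower bound on the estimation error grows with $R$. It has therefore been unclear whether $R$ weak factors cost a factor $R$, a factor $\sqrt R$, or nothing.

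**Our contributions.** We show that the cost is of order $R/\log R$. The upper bound is attained in polynomial time. It allows heteroskedastic and serially correlated noise, and it needs no factor model for the treatment. The matching lower bound holds already for Gaussian data. We prove both bounds for a scale of approximately low-rank classes that includes polynomial singular value decay. We then show that a factor model for the treatment, together with white noise, reduces the cost to $R/\log^2R$. This also gives the minimax rate for the noise level in a spiked covariance model, a problem previously studied with a fixed number of spikes [17, 22].

Our proofs use the pairing of polynomial approximation with moment matching that was developed for non-smooth functionals [7, 18, 26]. The closest precedents for matrices are due to Kong and Valiant [15, 16], who estimate spectral functionals through unbiased estimates of traces of powers. Section 4 describes these connections.

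**Organization.** Section 2 gives the model and the estimate, and Section 3 states the results. Section 4 relates them to earlier techniques, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem set-up and algorithm

We state our assumptions in Section 2.1 and construct the estimate in Section 2.2.

We write $\|\cdot\|$ for the Euclidean or operator norm, and set $\operatorname{sym}(M)=(M+M^\top)/2$ and $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb E e^{Z^2/s^2}\le2\}$. Throughout, $T\le N$ and

$$
\tau\triangleq\sqrt{T/N}.
$$

### 2.1 Data generating mechanism

Let $x_i,y_i,\gamma_i,e_i\in\mathbb R^T$ collect the variables of unit $i$. We drop the index for a generic unit. Fix a constant $K\ge2$. We call a random vector $z$ *regular* if $\|\langle a,z\rangle\|_{\psi_2}\le K(\mathbb E\langle a,z\rangle^2)^{1/2}$ for every $a$. Every centered Gaussian vector is regular, whatever its covariance.

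**Assumption 1 (Independent units).** The triples $(x_i,\gamma_i,e_i)$ are i.i.d., (1) holds, and $|\beta|\le K$.

**Assumption 2 (Exogenous noise).** For all $a\in\mathbb R^T$, we have $\mathbb E[e^{\langle a,e\rangle}\mid x,\gamma]\le e^{K^2\|a\|^2/2}$.

**Assumption 3 (Treatment variation and tails).** The vectors $x$ and $\gamma$ are regular, and $\Sigma_x\triangleq\mathbb E xx^\top\succeq I$.

Assumption 2 implies $\mathbb E[e\mid x,\gamma]=0$ and $\mathbb E[ee^\top\mid x,\gamma]\preceq K^2I$. The second moments of $x$ and $\gamma$ may be arbitrarily large, and the dependence between $x$ and $\gamma$ is unrestricted.

### 2.2 Algorithm

#### 2.2.1 An intuitive construction

This subsection is informal. Suppose that $\Sigma_x=I$, and for a candidate value $b$ consider

$$
A(b)=\operatorname{sym}\mathbb E[(y-bx)x^\top]=(\beta-b)I+S,\qquad S=\operatorname{sym}\mathbb E[\gamma x^\top].
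$$

Under (2), all but $2R$ eigenvalues of $A(b)$ equal $\beta-b$.

**Least squares.** Pooled least squares solves an empirical version of $\operatorname{tr}A(b)=0$. Its bias is $\operatorname{tr}(S)/T$.

**Removing visible factors.** The data determine $A(b)$ up to an operator norm error of order $\tau$. Eigenvalues of $S$ well above $\tau$ can be located and projected out. The others remain, and they leave a bias of order up to $R\tau/T=R/\sqrt{NT}$.

**Clipping invisible factors.** Suppose that we solve $\operatorname{tr}h(A(b))=0$ instead, where $h$ has unit slope at zero and levels off at height $\tau/\ell$. Each remaining factor then contributes only about $\tau/\ell$. Applying $h$ to an empirical matrix does not estimate this trace, because sampling noise spreads the eigenvalues over a range $\tau$. However, $h$ can be a polynomial of degree $O(\ell)$, and then the trace has an unbiased estimate. We show that the variance of this estimate grows only exponentially in $\ell$, which allows $\ell\asymp\log R$.

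#### 2.2.2 The clipped trace estimate

The estimate takes an odd integer $\ell$ and a constant $\kappa\ge1$. Set $L=2\ell-1$, $d=\lfloor T/6\rfloor$ and $\theta=\kappa\tau$. The first $\lfloor N/2\rfloor$ units form a pilot sample. From the other units, form $L$ disjoint groups of size $m=\lfloor N/(2L)\rfloor$.

**Projection.** Let $\widehat\Sigma_x$, $\widehat\Sigma_y$ and $\widehat\Sigma_{xy}$ be the pilot averages of $xx^\top$, $yy^\top$ and $\operatorname{sym}(yx^\top)$. If $\widehat\Sigma_x$ is singular, output $0$. Otherwise, let $\mathcal E$ be the span of the generalized eigenvectors of $(\widehat\Sigma_y,\widehat\Sigma_x)$ with the $3d$ smallest eigenvalues. Choose a basis $W_1,\dots,W_{3d}$ of $\mathcal E$ such that

$$
W_j^\top\widehat\Sigma_xW_k=\mathbf 1\{j=k\},\qquad W_j^\top\widehat\Sigma_{xy}W_k=b_j\mathbf 1\{j=k\},\qquad b_1\le\dots\le b_{3d}.
$$

Keep the middle third, $W=[W_{d+1},\dots,W_{2d}]$. Set $b_0=b_{d+1}$ and $\mathcal I=[b_0-\theta/4,\,b_0+\theta/4]$.

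**Clipping polynomial.** With $\mathcal T_\ell$ the Chebyshev polynomial of the first kind, define

$$
h(z)\triangleq\int_0^z\Big(\frac{\mathcal T_\ell(s)}{\ell s}\Big)^2ds=\sum_{j=1}^Lc_jz^j. \tag{3}
$$

**Estimate.** Let $Q_g(b)$ be the average of $\theta^{-1}W^\top\operatorname{sym}\big((y_i-bx_i)x_i^\top\big)W$ over group $g$. Let $\Pi(M_1,\dots,M_j)$ denote the average of the $j!$ products of $M_1,\dots,M_j$ in all orders. Our estimate is

$$
\widehat\beta\in\arg\min_{b\in\mathcal I}|\widehat H(b)|,\qquad\text{where}\qquad
\widehat H(b)\triangleq\theta\sum_{j=1}^Lc_j\operatorname{tr}\Pi\big(Q_1(b),\dots,Q_j(b)\big). \tag{4}
$$

**Remark 1 (Computation).** We have the polarization identity

$$
\Pi(M_1,\dots,M_j)=\frac1{j!\,2^j}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\Big(\sum_{g=1}^j\epsilon_gM_g\Big)^j. \tag{5}
$$

Indeed, the sum over signs keeps only the products in which every index appears exactly once. The function $\widehat H$ is a univariate polynomial of degree at most $L$. Hence (4) can be computed in time $2^L\operatorname{poly}(N)$, which is polynomial for $\ell=O(\log T)$.

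## 3 Main results

We first give a guarantee for $\widehat\beta$ in terms of the spectrum of the confounder. We then show that it is optimal, and finally treat white noise.

### 3.1 Set-up for analysis

Let $s_1^2\ge\dots\ge s_T^2$ be the eigenvalues of $\Gamma\triangleq\mathbb E\gamma\gamma^\top$, with $s_k\ge0$, and let $r_{\rm eff}\triangleq\sum_k\min(s_k^2,1)$. For $q\in[0,1)$ and $R\ge1$, let $\mathcal P_q(R)$ be the set of models that satisfy Assumptions 1–3 and

$$
\#\{k:s_k>s\}\le Rs^{-q}\qquad\text{for all }s>0. \tag{6}
$$

**Example 1 (Exact factor model).** Suppose that (2) holds with i.i.d. loadings $u_i$ and fixed factors $v_t$. Then (6) holds with $q=0$.

**Example 2 (Polynomial decay).** Suppose that $s_k\le\sqrt T\,k^{-\rho}$ for some $\rho>1$. This is a population version of the decay condition in [13]. It is equivalent to (6) with $q=1/\rho$ and $R=T^{1/(2\rho)}$.

The *minimax error* $\mathfrak M(\mathcal P)$ is the infimum of all $\varepsilon$ for which some estimate satisfies $\mathbb P(|\widehat\beta-\beta|\le\varepsilon)\ge0.9$ under every model in $\mathcal P$. Constants denoted by $c$ and $C$, or hidden in $\asymp$, depend only on $K$ and, where they appear, on $q$ and $\delta$.

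### 3.2 Non-asymptotic guarantee

**Theorem 1 (Non-asymptotic guarantee for $\widehat\beta$).** *Let Assumptions 1–3 hold and fix $\delta\in(0,1)$. There are positive constants $\kappa,c,C$ with the following property. Suppose that $N\ge CT$, that $\ell\le c\log T$ is odd, and that*

$$
\frac1T\sum_{k=1}^T\min\Big(s_k,\frac\tau\ell\Big)\le\frac{c\tau}\ell. \tag{7}
$$

*Then, with probability at least $1-\delta$,*

$$
|\widehat\beta-\beta|\le\frac CT\sum_{k=1}^T\min\Big(s_k,\frac\tau\ell\Big)+C^\ell\sqrt{\frac{1+r_{\rm eff}}{NT}}. \tag{8}
$$

The proof is in Appendix A. The first term of (8) is a bias, in which each factor costs at most $C/(\ell\sqrt{NT})$ however strong it is. The second term is the sampling error. It grows with the square root of the number of factors, which leaves room to increase $\ell$.

### 3.3 Minimax rates

Balancing the two terms in (8) gives the optimal rate.

**Theorem 2 (Minimax error under latent confounding).** *Fix $q\in[0,1)$, let $R\ge1$ and $T\le N$, and define $r\triangleq R\tau^{-q}$. There is a constant $c>0$ such that, whenever $r\log^q(2+r)\le cT$,*

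$$
\mathfrak M(\mathcal P_q(R))\asymp\frac{r}{\sqrt{NT}\,\log^{1-q}(2+r)}.
$$

*The upper bound is attained in polynomial time. The lower bound holds even if $(x,\gamma,e)$ is known to be jointly Gaussian.*

The proof is in Appendix B. Substituting the parameters of the two examples gives the following rates.

**Corollary 1 (Error rates for Examples 1 and 2).** *Let $T\le N$.*

*(a) For Example 1 with $1\le R\le cT$, the minimax error is of order*
$$\frac{R}{\sqrt{NT}\,\log(2+R)}.$$

*(b) For Example 2 with $(\sqrt N\log(2N))^{1/\rho}\le cT$, the minimax error is of order*
$$\frac{N^{1/(2\rho)}}{\sqrt{NT}\,(\log N)^{1-1/\rho}}.$$

By part (a), uniform estimation at rate $(NT)^{-1/2}$ is possible exactly when $R$ stays bounded. At the other extreme, take $N=T$ and let $R$ be a small constant fraction of $T$. A bound of order $R/\sqrt{NT}$ does not vanish here, yet $\beta$ can be estimated consistently, at rate $1/\log T$.

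For $N=T$, part (b) gives the polynomial exponent $1-1/(2\rho)$. This exceeds $1/2$ for every $\rho>1$, whereas the exponent proved for least squares in [13] is below $1/2$. The upper bounds in [3, 13] do not require i.i.d. regular units, so the comparison applies to models that satisfy both sets of assumptions.

**Remark 2 (Unknown $q$ and $R$).** Only the choice of $\ell$ uses $(q,R)$. Fix $\epsilon>0$. The proof shows that $\ell\approx c_\epsilon\log T$, for a small enough constant $c_\epsilon$, attains the rate in Theorem 2 simultaneously for all classes with $r\ge T^\epsilon$.

### 3.4 Improvement under white noise

Many analyses also assume a factor model for the treatment [23, 27]. We now determine how much this helps when the noise is white. We call $\xi\in\mathbb R^T$ *white with level $\sigma^2>0$* if its coordinates are independent and have mean zero, variance $\sigma^2$ and $\psi_2$-norm at most $K\sigma$.

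**Assumption 4 (Factor model for the treatment).** We have $x=f+\xi$, where $\mathbb Eff^\top$ has rank at most $R$. The vector $(f,\gamma)$ is regular, and $\xi$ and $e$ are white with unknown levels. The three vectors $(f,\gamma)$, $\xi$ and $e$ are independent.

Let $\mathcal W(R)$ be the set of models in $\mathcal P_0(R)$ that satisfy Assumption 4. Estimation in this class reduces to the *spiked model of rank $R$*. In that model we observe $N$ independent copies of $z=f+\xi$. Here $f$ is regular, $\mathbb Eff^\top$ has rank at most $R$, and $\xi$ is independent of $f$ and white with unknown level $\sigma^2$.

**Theorem 3 (Minimax error under white noise).** *There is a constant $c>0$ such that, for $T\le N$ and $1\le R\le cT$, the following two quantities are both of order*

$$
\frac{R}{\sqrt{NT}\,\log^2(2+R)}:
$$

*(a) the minimax error for the loss $|\widehat\sigma^2/\sigma^2-1|$ in the spiked model of rank $R$;*

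*(b) the minimax error $\mathfrak M(\mathcal W(R))$.*

*Both upper bounds are attained in polynomial time, and both lower bounds hold for Gaussian data.*

The proof is in Appendix C. The extra logarithm comes from a sign constraint. In Theorem 2 the hidden eigenvalues have either sign, and a polynomial of degree $\ell$ with unit slope at zero must reach a height of order $1/\ell$ on $[-1,1]$. In the spiked model they are non-negative, and on $[0,1]$ the height can be as small as order $1/\ell^2$.

## 4 Discussion

### 4.1 Relation to doubly robust estimation

For $\ell=1$, the estimate (4) is a sample-split regression of $W^\top y$ on $W^\top x$, restricted to $\mathcal I$. This is a residual-on-residual regression of the kind used in debiased machine learning [10], and related projections are used for panels in [9]. Its bias is proportional to the inner product between the confounding left in the outcome and the projected treatment. For Example 1, Theorem 1 bounds its error by $CR/\sqrt{NT}$.

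The terms of (4) with $j\ge2$ are higher-order corrections in the spirit of Robins et al. [24]. Over smoothness classes, such corrections can improve the rate polynomially. For structure-agnostic nuisance estimates, no improvement is possible [14]. Theorem 2 places low-rank confounding between these cases: a gain exists, and it is exactly logarithmic.

### 4.2 Relation to functional estimation

**Upper bounds.** Logarithmic gains over a contamination fraction also occur in sparse vector models, for example when estimating the noise level [11]. There the coordinates are observed separately. In our problem the relevant coordinates are eigenvectors that the data cannot locate.

Kong and Valiant [15] estimate traces of powers by averaging over increasing cycles of samples. Their variance bound grows faster than exponentially in the degree, which would lose a factor $\log\log R$ here. Averaging over all orders of $L$ groups avoids this loss. The device is a form of color-coding [2], and identity (5) both computes the average and controls its variance.

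**Lower bounds.** A single weak spike can be analyzed through its likelihood ratio and the second moment of that ratio [8, 21]. With many spikes, the second moment relative to pure noise is too large to be useful. We instead replace the spikes one at a time and absorb the others into the noise. Each spike is paired with a shift of the target that cancels the linear term of its likelihood ratio. The two priors can then differ in their first moment, as long as they agree in the next $O(\log R)$ moments.

## 5 Conclusion

We determined the minimax error of panel regression with a growing number of latent factors. Relative to the parametric rate, $R$ factors cost $R/\log R$ in general, and $R/\log^2R$ under a white-noise factor model for both variables.

Our results assume independence along the longer side of the panel and sub-Gaussian tails. The sharp rate for $T\gg N$ with serially dependent noise remains open. The constants in the estimate are not optimized, and we make no claim about its performance at practical sample sizes. Extensions to several regressors and to unit-specific effects are natural next steps.

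## Appendix A. Proof of Theorem 1: Non-asymptotic guarantee for $\widehat\beta$

Section A.1 reduces the theorem to a bias bound and a variance bound, which we prove in Sections A.2 and A.3. Since $1\le\ell\le c\log T$, taking $c$ small makes $T$ as large as needed. In particular, $d\ge T/7$ and $2L\le T$.

We use the following standard bound.

**Lemma 1 (Concentration of second moments).** *Let $(p_i,p_i')$ be at most $N$ independent pairs of vectors of dimension at most $T$. Suppose that $\langle a,p_i\rangle$ and $\langle a,p_i'\rangle$ have $\psi_2$-norm at most $K'$ for all unit vectors $a$. Let*
$$Z=\Big\|\sum_i\big(\operatorname{sym}(p_ip_i'^\top)-\mathbb E\operatorname{sym}(p_ip_i'^\top)\big)\Big\|.$$
*Then $\mathbb P(Z>Ct\sqrt{NT})\le2e^{-tT}$ for $t\ge1$, and $(\mathbb EZ^k)^{1/k}\le C\sqrt{NT}$ for $1\le k\le T$. Here $C$ depends only on $K'$.*

*Proof.* For a unit vector $a$, the variables $\langle a,p_i\rangle\langle a,p_i'\rangle$ are sub-exponential. By Bernstein's inequality [25, Thm. 2.8.1], their centered sum exceeds $C(\sqrt{Nu}+u)$ in absolute value with probability at most $2e^{-u}$. The norm $Z$ is at most twice the maximum of these sums over a $1/4$-net of size $9^T$. Take $u=(t+3)T$ and use $T\le N$. Integrating the tail gives the moment bound. ∎

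### A.1 Basic decomposition

Define $\Sigma_W=W^\top\Sigma_xW$ and $S=W^\top\operatorname{sym}(\mathbb E\gamma x^\top)W$. The next lemma is proved in Section A.4.

**Lemma 2 (Properties of the projection).** *For a suitable $\kappa=\kappa(K)$, the following hold with probability at least $1-6e^{-T}$ over the pilot sample.*

*(a) We have $I/2\preceq\Sigma_W\preceq2I$, $\|W\|^2\le2$ and $W^\top\Gamma W\preceq CI$.*

*(b) We have $|b_0-\beta|\le\theta/8$ and $\|S\|\le\theta/8$.*

*(c) For each $k\le d$, the $k$-th largest eigenvalues of $S$ and of $-S$ are at most $2s_k$.*

Condition on a pilot sample with these properties. Then $\beta\in\mathcal I$. Since $\mathbb Eex^\top=0$,

$$
A(b)\triangleq\theta\,\mathbb EQ_g(b)=(\beta-b)\Sigma_W+S,\qquad\text{and}\qquad\|A(b)\|\le\theta\quad\text{for }b\in\mathcal I.
$$

Set $H(b)=\theta\operatorname{tr}h(A(b)/\theta)$, $\eta=\theta/\ell$ and $B=\sum_k\min(s_k,\eta)$. We claim that

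$$
|H(\beta)|\le3B\qquad\text{and}\qquad|H(b)|\ge\frac d{10}\min(|b-\beta|,\eta)-3B\quad\text{for all }b\in\mathcal I. \tag{9}
$$

We also claim that, with probability at least $1-\delta/2$,

$$
|\widehat H(b)-H(b)|\le Z_0+Z_1|b-\beta|\quad\text{for all }b\in\mathcal I, \tag{10}
$$

where $Z_0=C^\ell\tau\sqrt{1+r_{\rm eff}}$ and $Z_1=C^\ell\sqrt T$.

Condition (7) gives $B\le cT\eta$. Moreover, $r_{\rm eff}\le T$, and $\ell^2C^\ell\le T^{1/4}$ when $c$ is small. Therefore

$$
Z_1\le\frac{d\eta}{20\,\theta}\qquad\text{and}\qquad120B+40Z_0<d\eta. \tag{11}
$$

Let $\Delta=|\widehat\beta-\beta|$. Since $\Delta\le\theta$ and $\eta\le\theta$, we have $\Delta\le(\theta/\eta)\min(\Delta,\eta)$. Using $|\widehat H(\widehat\beta)|\le|\widehat H(\beta)|$ together with (9)–(11), we find that

$$
\frac d{10}\min(\Delta,\eta)\le6B+2Z_0+Z_1\Delta\le6B+2Z_0+\frac d{20}\min(\Delta,\eta).
$$

Thus $\min(\Delta,\eta)\le(120B+40Z_0)/d<\eta$, and so

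$$
|\widehat\beta-\beta|\le\frac{120B+40Z_0}d. \tag{12}
$$

This gives (8), because $B\le\kappa\sum_k\min(s_k,\tau/\ell)$ and $\tau/T=1/\sqrt{NT}$. The total failure probability is at most $6e^{-T}+\delta/2\le\delta$. It remains to prove the two claims and Lemma 2.

### A.2 Proof of the bound (9) on bias

Since $\ell$ is odd, $|\mathcal T_\ell(\sin\phi)|=|\sin\ell\phi|$. We use $|\sin\ell\phi|\le\ell|\sin\phi|$, and $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$. These give

$$
\frac{|\mathcal T_\ell(z)|}{\ell z}\le\min\Big(1,\frac1{\ell z}\Big)\ \text{ on }(0,1],\qquad
\frac{|\mathcal T_\ell(z)|}{\ell z}\ge\frac2\pi\ \text{ on }(0,1/\ell]. \tag{13}
$$

The polynomial $h$ is odd and non-decreasing. Integrating the squares in (13) yields

$$
0.4\min(z,1/\ell)\le h(z)\le\min(z,2/\ell)\qquad\text{for }z\in[0,1].
$$

Fix $b\in\mathcal I$ with $\Delta=\beta-b\ge0$, and let $\alpha_1\le\dots\le\alpha_d$ be the eigenvalues of $A(b)$. They lie in $[-\theta,\theta]$. Since $A(b)\succeq(\Delta/2)I+S$, Lemma 2(c) gives $\alpha_k\ge\Delta/2-2s_k$. There are two cases.

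- If $8s_k\le\Delta$, then $\alpha_k\ge\Delta/4$, so $\theta h(\alpha_k/\theta)\ge0.1\min(\Delta,\eta)$.
- If $8s_k>\Delta$, then $\theta h(\alpha_k/\theta)\ge-2\min(s_k,\eta)$, and also $0.1\min(\Delta,\eta)\le\min(s_k,\eta)$.

In both cases, $\theta h(\alpha_k/\theta)\ge0.1\min(\Delta,\eta)-3\min(s_k,\eta)$. Summing over $k$ gives

$$
H(b)\ge\frac d{10}\min(\Delta,\eta)-3B.
$$

For $b\ge\beta$, the same argument applied to $-A(b)$ bounds $-H(b)$ from below. At $b=\beta$ both bounds apply. This proves (9).

### A.3 Proof of the bound (10) on variance

We state the main step in a form that also serves for Theorem 3.

**Lemma 3 (Variance of symmetrized traces).** *Let $(p_i,p_i')$ be i.i.d. pairs as in Lemma 1, divided into $L=2\ell-1\le T/2$ groups of size $m=\lfloor N/(2L)\rfloor$. Let $M_0$ be a fixed symmetric matrix and let $\theta\ge\tau$. Let $Q_g$ be the average of $\theta^{-1}(\operatorname{sym}(p_ip_i'^\top)-M_0)$ over group $g$. Suppose that $\|\mathbb EQ_g\|\le1$ and $\sum_j|c_j|\le81^\ell$. Then*
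$$\theta\sum_{j=1}^Lc_j\operatorname{tr}\Pi(Q_1,\dots,Q_j)$$
*has mean $\theta\sum_jc_j\operatorname{tr}\big((\mathbb EQ_1)^j\big)$ and variance at most $C^\ell V/N$, where*
$$V=\sup\{\operatorname{Var}(p^\top Mp'):M=M^\top,\ \|M\|\le1\}.$$

*Proof.* The formula for the mean follows from the independence of the groups.

Consider a signed sum $\sum_g\epsilon_gQ_g$ over any subset of the groups. Its mean has norm at most $L$. Its centered part is $1/(m\theta)$ times a sum of the kind in Lemma 1, with the signs absorbed into $p_i$. Since $m\theta\ge\sqrt{NT}/(4L)$,

$$
\Big(\mathbb E\Big\|\sum_g\epsilon_gQ_g\Big\|^k\Big)^{1/k}\le CL\qquad\text{for }1\le k\le2L.
$$

Fix $j\le L$. For $g\le j$, let $M_g$ be $\Pi$ applied to $Q_1,\dots,Q_j$ with $Q_g$ omitted, and set $M_g=I$ if $j=1$. This matrix is symmetric and independent of $Q_g$. By (5) and Minkowski's inequality,

$$
(\mathbb E\|M_g\|^2)^{1/2}\le\frac{(CL)^{j-1}}{(j-1)!}\le e^{CL}.
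$$

Cyclicity of the trace gives $\operatorname{tr}\Pi(Q_1,\dots,Q_j)=\operatorname{tr}(Q_gM_g)$ for every $g\le j$. Given the other groups, this quantity has variance at most $V\|M_g\|^2/(m\theta^2)$. The Efron–Stein inequality now yields

$$
\operatorname{Var}\big(\operatorname{tr}\Pi(Q_1,\dots,Q_j)\big)\le\frac{jVe^{2CL}}{m\theta^2}.
$$

Add the standard deviations with weights $\theta|c_j|$ and use $m\ge N/(4L)$. ∎

The recursion $\mathcal T_{k+1}=2z\mathcal T_k-\mathcal T_{k-1}$ shows that the absolute coefficients of $\mathcal T_\ell$ sum to at most $3^\ell$. Hence those of $h$ sum to at most $9^\ell$.

We apply Lemma 3 with $p=W^\top x$, $p'=W^\top(y-bx)$ and $M_0=0$. The $\psi_2$ bounds follow from Lemma 2(a) and Assumptions 2 and 3. Write $V(b)$ for the resulting value of $V$.

A regular vector $z$ satisfies $\mathbb E\|z\|^4\le C(\mathbb E\|z\|^2)^2$, by Minkowski's inequality applied to its squared coordinates. Linear images of regular vectors are regular. By Lemma 2(a), the $k$-th eigenvalue of $W^\top\Gamma W$ is at most $\min(C,2s_k^2)$, so $\mathbb E\|W^\top\gamma\|^2\le Cr_{\rm eff}$. For $\|M\|\le1$, it follows that

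$$
\begin{aligned}
\mathbb E(p^\top MW^\top\gamma)^2&\le\mathbb E\|p\|^2\|W^\top\gamma\|^2\le CTr_{\rm eff},\\
\mathbb E(p^\top MW^\top e)^2&\le K^2\,\mathbb E\|WMp\|^2\le CT,\\
\mathbb E(p^\top Mp)^2&\le\mathbb E\|p\|^4\le CT^2.
\end{aligned}
$$

Since $p'=(\beta-b)p+W^\top\gamma+W^\top e$, we obtain $V(\beta)\le CT(1+r_{\rm eff})$, and $V(b)\le CT^2$ for all $b\in\mathcal I$.

Let $\zeta=\widehat H-H$, which is a polynomial in $b$ of degree at most $L$. Lemma 3 gives

$$
\mathbb E\zeta(\beta)^2\le C^\ell\tau^2(1+r_{\rm eff})\qquad\text{and}\qquad\sup_{b\in\mathcal I}\mathbb E\zeta(b)^2\le C^\ell\tau^2T.
$$

Expanding in Legendre polynomials shows that $\sup_{\mathcal I}\zeta^2$ is at most $(L+1)^2$ times the average of $\zeta^2$ over $\mathcal I$. Markov's polynomial inequality gives $\sup_{\mathcal I}|\zeta'|\le(4L^2/\theta)\sup_{\mathcal I}|\zeta|$. Hence $\mathbb E\sup_{\mathcal I}|\zeta'|^2\le C^\ell T$.

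Finally, $|\zeta(b)|\le|\zeta(\beta)|+|b-\beta|\sup_{\mathcal I}|\zeta'|$. Chebyshev's inequality applied to the two random terms proves (10).

### A.4 Proof of Lemma 2: Properties of the projection

Condition (7) with $c\le1/6$ implies $s_{d+1}\le\tau$. Let $\mathcal F$ be the orthogonal complement of the top $d$ eigenvectors of $\Gamma$. Write $\Sigma_y=\mathbb Eyy^\top$ and $\Sigma_{xy}=\operatorname{sym}\mathbb Eyx^\top$, and abbreviate $a^\top Ma$ by $M[a]$.

From (1) and $\|a\|^2\le\Sigma_x[a]$, we have

$$
\Sigma_y\preceq C(\Sigma_x+\Gamma)\qquad\text{and}\qquad\Gamma\preceq C(\Sigma_x+\Sigma_y). \tag{14}
$$

It follows that $\|\langle a,y\rangle\|_{\psi_2}^2\le C(\Sigma_x+\Sigma_y)[a]$. Apply Lemma 1 three times, after whitening by $\Sigma_x$ or by $\Sigma_x+\Sigma_y$. With probability at least $1-6e^{-T}$, for all $a$,

$$
\begin{aligned}
|(\widehat\Sigma_x-\Sigma_x)[a]|&\le C_1\tau\,\Sigma_x[a],\\
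|(\widehat\Sigma_y-\Sigma_y)[a]|+|(\widehat\Sigma_{xy}-\Sigma_{xy})[a]|&\le C_1\tau\,(\Sigma_x+\Sigma_y)[a].
\end{aligned} \tag{15}
$$

Since $N\ge CT$, we may assume that $C_1\tau\le1/2$.

**Proof of part (a).** The bounds on $\Sigma_W$ follow from $W^\top\widehat\Sigma_xW=I$ and (15). Also, $W^\top W\preceq\Sigma_W$.

By (14), $\Sigma_y[a]\le C\Sigma_x[a]$ on $\mathcal F$. By (15), $\widehat\Sigma_y[a]\le C\widehat\Sigma_x[a]$ there as well. Since $\dim\mathcal F\ge3d$, the Courant–Fischer theorem gives the same inequality on $\mathcal E$. Applying (15) and (14) once more, we obtain

$$
\Sigma_y[a]+\Gamma[a]\le C\widehat\Sigma_x[a]\qquad\text{for }a\in\mathcal E. \tag{16}
$$

In particular, $W^\top\Gamma W\preceq CI$.

**Proof of part (b).** We have $\Sigma_{xy}-\beta\Sigma_x=\operatorname{sym}\mathbb E\gamma x^\top$. So (15) and (16) give

$$
\big|(\widehat\Sigma_{xy}-\beta\widehat\Sigma_x)[a]-\mathbb E\langle a,\gamma\rangle\langle a,x\rangle\big|\le C\tau\,\widehat\Sigma_x[a]\qquad\text{for }a\in\mathcal E. \tag{17}
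$$

For $a\in\mathcal F$, the Cauchy–Schwarz inequality gives

$$
|\mathbb E\langle a,\gamma\rangle\langle a,x\rangle|\le\tau\|a\|\,\Sigma_x[a]^{1/2}\le2\tau\,\widehat\Sigma_x[a].
$$

Hence $\widehat\Sigma_{xy}[a]/\widehat\Sigma_x[a]$ is within $C\tau$ of $\beta$ on $\mathcal E\cap\mathcal F$, a space of dimension at least $2d$. By Courant–Fischer, $b_{d+1}\ge\beta-C\tau$ and $b_{2d}\le\beta+C\tau$.

Thus $|b_0-\beta|\le C\tau$ and $\|W^\top(\widehat\Sigma_{xy}-\beta\widehat\Sigma_x)W\|\le C\tau$. By (17), $\|S\|\le C\tau$ too. Taking $\kappa$ large proves (b).

**Proof of part (c).** Consider the vectors $a\in\mathbb R^d$ for which $Wa$ is orthogonal to the top $k-1$ eigenvectors of $\Gamma$. They form a subspace of codimension at most $k-1$. On this subspace,

$$
|S[a]|\le s_k\|Wa\|\,\Sigma_W[a]^{1/2}\le2s_k\|a\|^2.
$$

Courant–Fischer completes the proof. ∎

## Appendix B. Proof of Theorem 2: Minimax error under latent confounding

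### B.1 Proof of the upper bound

If $N<CT$, keep only the first $\lfloor N/C\rfloor$ time points. Assumptions 1–3 are inherited, and so is (6), by eigenvalue interlacing. The quantities $T$, $\tau$ and $r$ change by constant factors. We may therefore assume that $N\ge CT$.

Integrating (6) gives

$$
\sum_k\min\Big(s_k,\frac\tau\ell\Big)\le\int_0^{\tau/\ell}Rs^{-q}\,ds=\frac{r\tau}{(1-q)\,\ell^{1-q}},\qquad
r_{\rm eff}\le\int_0^12Rs^{1-q}\,ds\le2r.
$$

Let $\ell$ be the largest odd integer not exceeding $\max(1,c'\log(2+r))$, for a small constant $c'$. The hypothesis $r\log^q(2+r)\le cT$ with $c$ small then implies both (7) and the condition on $\ell$ in Theorem 1.

Moreover, $C^\ell\le Cr^{1/4}$ after enlarging the leading constant. So the second term of (8) is $O(r^{3/4}/\sqrt{NT})$, and the first has the claimed order. Theorem 1 with $\delta=0.1$ and Remark 1 complete the proof.

### B.2 Two lemmas for the lower bound

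**Lemma 4 (Priors that differ in the first moment).** *Let $D\ge2$ be an integer and let $\alpha\in\{1,2\}$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments of orders $2,\dots,D$ agree and whose means differ by $1/(3(2D)^\alpha)$. If $\alpha=2$, both are supported on $[0,1]$. If $\alpha=1$, both satisfy $\int|t|^q\,d\pi\le C_q(2D)^{-q}$ for $q\in(0,1)$.*

We use these priors in the following mixture. Let $J\le T$, and let $u_1,\dots,u_J$ be independent and uniform on $\{\pm T^{-1/2}\}^T$. The standard norm bound for matrices with independent sub-Gaussian entries [25, Thm. 4.4.5] gives an absolute constant $C_2$ such that

$$
\mathbb P\Big(\Big\|\sum_{k=1}^Ju_ku_k^\top\Big\|>C_2\Big)\le2e^{-10T}. \tag{18}
$$

Set $\lambda=c_1\tau$, where $c_1=\min\{1/12,\,1/(2C_2+4)\}$. For $\iota\in\{0,1\}$, draw $t_1,\dots,t_J$ independently from $\pi_\iota$, and define

$$
S=\lambda\sum_{k=1}^Jt_ku_ku_k^\top,\qquad\mu=\frac\lambda T\sum_{k=1}^Jt_k,\qquad G=S-\mu I.
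$$

Outside the event in (18), we have $\|G\|\le1/2$. Fix a non-zero symmetric $2\times2$ matrix $\Lambda$ with eigenvalues in $\{-1,0,1\}$. Given $G$, draw $N$ independent vectors

$$
(x_i,y_i)\sim\mathcal N(0,\,I_{2T}+\Lambda\otimes G), \tag{19}
$$

where $G$ is replaced by $0$ if $\|G\|>1/2$. Let $\mathbb Q_\iota$ be the resulting law of the sample.

**Lemma 5 (Indistinguishability).** *If the moments of $\pi_0$ and $\pi_1$ of orders $2,\dots,D$ agree, then*
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le J\,(2^{-D}+2e^{-10T}).$$

We prove the two lemmas in Sections B.4 and B.5.

### B.3 Proof of the lower bound

First let $\gamma=0$, and let $x$ and $e$ be independent standard Gaussian vectors. The laws of the sample for $\beta=0$ and $\beta=(NT)^{-1/2}$ have Kullback–Leibler divergence $1/2$. Their total variation distance is thus at most $1/2$, and so $\mathfrak M\ge1/(2\sqrt{NT})$. This proves the lower bound for bounded $r$. From now on, $r$ exceeds a large constant.

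Use the mixture of Section B.2 with $\alpha=1$ and

$$
\Lambda=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\lfloor c_2\,r\log^qr\rfloor,\qquad D=\lceil\log_2(20J)\rceil,
$$

where $c_2\le1$ is a small constant. Then $J\le T$ and $\log r\le2D\le C\log r$. Lemma 5 gives $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le0.06$.

**The models belong to the class.** Suppose that $\|G\|\le1/2$. Under (19), $x\sim\mathcal N(0,I)$ and $y=Gx+e$, where $e\sim\mathcal N(0,I-G^2)$ is independent of $x$. So (1) and Assumptions 1–3 hold with

$$
\beta=-\mu\qquad\text{and}\qquad\gamma=Sx.
$$

The numbers $s_k$ are the singular values of $S$. If $q=0$, then $\operatorname{rank}S\le J\le R$, and (6) holds.

If $q>0$, we use Rotfel'd's inequality [6, Thm. IV.2.14]. It states that, for $0<q\le1$, the sum of the $q$-th powers of the singular values is subadditive in the matrix. Hence

$$
\mathbb E\sum_ks_k^q\le\mathbb E\sum_{k=1}^J|\lambda t_k|^q\le C_qJ\tau^q(2D)^{-q}\le c_2C_qR.
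$$

For small $c_2$, we get $\sum_ks_k^q\le R$ with probability at least $0.95$. This implies (6).

**The targets are separated.** The means of $\mu$ under the two priors differ by

$$
g=\frac{\lambda J}{3(2D)^\alpha T}, \tag{20}
$$

and $\operatorname{Var}(\mu)\le\lambda^2J/T^2$ under each. By Chebyshev's inequality, $\mu$ is farther than $g/4$ from its mean with probability at most $144(2D)^{2\alpha}/J\le0.05$.

So, with probability at least $0.89$ under each prior, the model lies in the class and $\mu$ lies within $g/4$ of its mean. The two corresponding ranges of $\beta$ are at distance at least $g/2$.

Suppose that an estimate had error at most $g/10$ with probability $0.9$ throughout the class. Choosing the nearer range would identify $\iota$ with probability at least $0.8$ under each $\mathbb Q_\iota$. This would give $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\ge0.6$, a contradiction. Therefore

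$$
\mathfrak M(\mathcal P_q(R))\ge\frac g{10}\ge\frac{c\,r}{\sqrt{NT}\,\log^{1-q}r}.\qquad∎
$$

### B.4 Proof of Lemma 4: Priors that differ in the first moment

Let $n=2D$, and let $z_1,\dots,z_n$ be the zeros of $\mathcal T_n$. Their absolute values are

$$
\sin\frac{(2i-1)\pi}{2n}\ge\frac{2i-1}n,\qquad i=1,\dots,D,
$$

each taken twice. Lagrange interpolation gives weights $\omega_k$ with $\sum_k\omega_kP(z_k)=P(0)$ for every polynomial $P$ of degree less than $n$. Since $|\mathcal T_n(0)|=1$ and $|\mathcal T_n'(z_k)|\ge n$,

$$
|\omega_k|=\frac{|\mathcal T_n(0)|}{|z_k|\,|\mathcal T_n'(z_k)|}\le\frac1{n|z_k|}.
$$

Define the signed measure

$$
\nu=\frac1{3n^\alpha}\sum_{k=1}^n\frac{\omega_k}{z_k^\alpha}\,\delta_{z_k^\alpha}.
$$

For $1\le j\le D$, the choice $P(z)=z^{\alpha(j-1)}$ gives $\int t^jd\nu=\mathbf 1\{j=1\}/(3n^\alpha)$. The total mass of $|\nu|$ is at most

$$
\frac23\sum_{i\ge1}(2i-1)^{-1-\alpha}\le\frac{\pi^2}{12}<1.
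$$

Let $\pi_1$ and $\pi_0$ be the positive and negative parts of $\nu$, each completed to a probability measure by an atom at zero. The claims on moments and support follow. For $\alpha=1$ and $0<q<1$,

$$
\int|t|^qd|\nu|\le\frac23\,n^{-q}\sum_{i\ge1}(2i-1)^{q-2}=C_qn^{-q}.\qquad∎
$$

### B.5 Proof of Lemma 5: Indistinguishability

Write $A_u=uu^\top-I/T$, so that $\|A_u\|\le1$ and $G=\lambda\sum_kt_kA_{u_k}$. We change the laws of $t_1,\dots,t_J$ from $\pi_0$ to $\pi_1$ one at a time. It suffices to show that each change costs at most $2^{-D}+2e^{-10T}$ in total variation.

**Reduction to one spike.** Fix $k$, and condition on $(t_j,u_j)$ for all $j\ne k$. Let $G_{-k}=G-\lambda t_kA_{u_k}$. By (18), $\|G_{-k}\|\le\lambda(C_2+1)$ except with probability $2e^{-10T}$. In that case $\|G\|\le1/2$ for every value of $(t_k,u_k)$, and

$$
I+\Lambda\otimes G=\Big(\tfrac12I+\Lambda\otimes G_{-k}\Big)+\tfrac12\Big(I+2\lambda t_k\,\Lambda\otimes A_{u_k}\Big).
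$$

Both summands are positive semidefinite, and the first does not involve $(t_k,u_k)$. So the sample can be generated from $N$ draws of $\mathcal N(0,I+2\lambda t_k\Lambda\otimes A_{u_k})$ by rescaling and adding independent Gaussian noise.

Let $\mathbb P_\iota$ be the law of these $N$ draws when $t_k\sim\pi_\iota$ and $u_k$ is uniform. By data processing, it remains to show that $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2^{-D}$.

**The likelihood ratio of one spike.** Let $\varphi_\Sigma$ denote the density of $\mathcal N(0,\Sigma)$. For symmetric $M,M'$ of norm less than one, a Gaussian integral gives

$$
\int\frac{\varphi_{I+M}\,\varphi_{I+M'}}{\varphi_I}=\det(I-MM')^{-1/2}.
$$

Let $\mathcal L_t$ be the likelihood ratio of the $N$ draws for $t_k=t$, averaged over $u_k$, relative to standard Gaussian data. Since $\Lambda^2$ is a projection, the inner product under the standard Gaussian law is

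$$
\langle\mathcal L_t,\mathcal L_{t'}\rangle=\Psi(4\lambda^2tt'),\qquad
\Psi(z)\triangleq\mathbb E\exp\Big(\frac{N\operatorname{rank}\Lambda}2\sum_{j\ge1}\frac{z^j}j\operatorname{tr}(F^j)\Big).
$$

Here $F=A_uA_{u'}$ for independent uniform $u,u'$. With $s=\langle u,u'\rangle$,

$$
F=s\,uu'^\top-\frac{uu^\top+u'u'^\top}T+\frac I{T^2}.
$$

Hence $\operatorname{tr}F=s^2-1/T$, which has mean zero. This gives the key cancellation $\Psi'(0)=0$.

For $j\ge2$, we have $|\operatorname{tr}(F^j)|\le\|F\|_{\rm F}^2\le2s^2+18/T^2$. Let $z_0=T/(8N)\le1/8$. For complex $z$ with $|z|\le z_0$, the exponent in $\Psi$ therefore has modulus at most

$$
N|z|\Big(2s^2+\frac4T\Big)\le\frac{Ts^2}4+\frac12.
$$

The variable $\sqrt T s$ is a normalized sum of independent signs, so $\mathbb Ee^{Ts^2/4}\le\sqrt2$. Thus $|\Psi|\le3$ on this disc. By Cauchy's estimate, the Taylor coefficients of $\Psi$ satisfy $|\Psi_j|\le3z_0^{-j}$.

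**Conclusion.** By the Cauchy–Schwarz inequality,

$$
4\operatorname{TV}(\mathbb P_0,\mathbb P_1)^2\le\Big\|\int\mathcal L_t\,d(\pi_1-\pi_0)(t)\Big\|^2=\sum_{j\ge0}\Psi_j(4\lambda^2)^j\Big(\int t^jd(\pi_1-\pi_0)\Big)^2.
$$

The term $j=1$ vanishes because $\Psi_1=0$. The terms $j=0$ and $2\le j\le D$ vanish because those moments agree. Since $4\lambda^2\le z_0/4$, the remaining terms sum to at most $12\sum_{j>D}4^{-j}=4\cdot4^{-D}$. ∎

## Appendix C. Proof of Theorem 3: Minimax error under white noise

### C.1 Proof of the upper bound in part (a)

As in Section B.1, we may assume that $N\ge CT$. We prove the bound for any fixed failure probability $\delta$.

**The estimate.** Let $W$ contain orthonormal eigenvectors for the $d$ smallest eigenvalues of the pilot average $\widehat\Sigma_z$ of $zz^\top$. Let $b_0$ be the smallest eigenvalue. Set $\theta=\kappa\tau b_0$, and define $\mathcal I$ as before. Let $Q_g(b)$ be the group average of $\theta^{-1}(W^\top z_iz_i^\top W-bI)$. Define $\widehat\sigma^2$ by (4), with $h$ replaced by

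$$
h^+(z)=\int_0^zP(s)^4\,ds,\qquad P(s)=\frac{\mathcal T_\ell(\sqrt s)}{\ell\sqrt s}.
$$

Since $\ell$ is odd, $P$ is a polynomial of degree $(\ell-1)/2$. So $h^+$ has degree $L$, and its absolute coefficients sum to at most $81^\ell$. The estimate is scale equivariant, so we may take $\sigma^2=1$.

**The projection.** Let $\Sigma_z=\mathbb Eff^\top+I$. We have $\|\langle a,z\rangle\|_{\psi_2}^2\le C\Sigma_z[a]$. By Lemma 1, with probability at least $1-2e^{-T}$,

$$
(1-C_1\tau)\Sigma_z\preceq\widehat\Sigma_z\preceq(1+C_1\tau)\Sigma_z,\qquad\text{where }C_1\tau\le1/2.
$$

The $d$ smallest eigenvalues of $\Sigma_z$ equal one. Hence $|b_0-1|\le C_1\tau$, and

$$
W^\top\Sigma_zW=I+S,\qquad0\preceq S\preceq4C_1\tau I,\qquad\operatorname{rank}S\le R.
$$

For large $\kappa$, we get $\tau\le\theta\le C\tau$ and $1\in\mathcal I$. Moreover, $A(b)=(1-b)I+S$ has norm at most $\theta$ on $\mathcal I$.

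**Bias.** The polynomial $h^+$ is non-decreasing. By (13),

$$
0.16\min(z,\ell^{-2})\le h^+(z)\le2\ell^{-2}\qquad\text{for }z\in[0,1].
$$

All roots of $P$ are positive and $|P(0)|=1$. So $|P|\ge1$ on the negative axis, and $h^+(z)\le z$ there.

Set $\eta=\theta/\ell^2$, $B=R\eta$ and $H(b)=\theta\operatorname{tr}h^+(A(b)/\theta)$. For $b\in\mathcal I$, these bounds give

$$
H(b)\ge0.16\,d\min(1-b,\eta)\ \text{ if }b\le1,\qquad
H(b)\le-(d-R)(b-1)+2R\eta\ \text{ if }b\ge1.
$$

Since $R\le d/2$, the bound (9) holds with $1$ in place of $\beta$.

**Variance.** Apply Lemma 3 with $p=p'=W^\top z$ and $M_0=bI$. For symmetric $M$ with $\|M\|\le1$, split $p^\top Mp$ into three terms.

- The term quadratic in $f$ has second moment at most $C(\operatorname{tr}S)^2\le CR^2$.
- The cross term has second moment at most $4\operatorname{tr}S\le CR$.
- The term quadratic in $\xi$ has variance at most $C\|WMW^\top\|_{\rm F}^2\le CT$, because the coordinates of $\xi$ are independent with bounded fourth moments.

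Thus $V\le CT(1+R)$ for every $b$. The argument of Section A.3 gives (10), with $R$ in place of $r_{\rm eff}$.

For $R\le cT$ and $\ell\le c\log T$, the inequalities (11) hold as well. The derivation of (12) therefore applies unchanged, and it yields

$$
|\widehat\sigma^2-1|\le\frac{CR}{\ell^2\sqrt{NT}}+C^\ell\sqrt{\frac{1+R}{NT}}.
$$

Choosing $\ell\asymp\log(2+R)$ as in Section B.1 proves the claim.

### C.2 Proof of the upper bound in part (b)

Let $\sigma_\xi^2$ and $\sigma_e^2$ be the levels of $\xi$ and $e$. We have $\sigma_\xi^2\ge1$, because $\Sigma_x\succeq I$ and $R<T$. We also have $\sigma_e^2\le K^2$.

The vectors $x$ and

$$
x\pm y=\big((1\pm\beta)f\pm\gamma\big)+\big((1\pm\beta)\xi\pm e\big)
$$

follow spiked models of rank $2R$, with $\sqrt2K$ in place of $K$. Their levels are $\sigma_\xi^2$ and $\sigma_\pm^2=(1\pm\beta)^2\sigma_\xi^2+\sigma_e^2\le C\sigma_\xi^2$. Hence

$$
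\beta=\frac{\sigma_+^2-\sigma_-^2}{4\sigma_\xi^2}.
$$

Estimate each of the three levels as in Section C.1 with $\delta=1/30$. With probability at least $0.9$, all three relative errors are at most $\varepsilon=CR/(\sqrt{NT}\log^2(2+R))$. For small $c$, we have $\varepsilon\le1/2$. The plug-in estimate of $\beta$ then has error at most $C\varepsilon$.

### C.3 Proof of the lower bounds

Suppose first that $R$ is bounded. The two-point example of Section B.3 lies in $\mathcal W(R)$, which proves (b). For (a), compare pure Gaussian noise with levels $1+(NT)^{-1/2}$ and $1$. The Kullback–Leibler divergence between the samples is at most $1/4$, so the minimax relative error is at least $c/\sqrt{NT}$.

For large $R$, use the mixture of Section B.2 with $\alpha=2$ and

$$
\Lambda=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad J=\lfloor R\rfloor,\qquad D=\lceil\log_2(20J)\rceil.
$$

Now $S\succeq0$, $\operatorname{rank}S\le R$ and $0\le\mu\le1/2$. As before, $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)\le0.06$. Under each prior, with probability at least $0.89$, we have $\|G\|\le1/2$ and $\mu$ lies within $g/4$ of its mean. By (20),

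$$
g\asymp\frac R{\sqrt{NT}\log^2R}.
$$

**Part (a).** The vector $(x+y)/\sqrt2$ is Gaussian with covariance $(1-\mu)I+S$. This is a spiked model of rank $R$ with level $1-\mu\le1$. The two ranges of the level are at distance at least $g/2$. The testing argument of Section B.3 gives the lower bound $g/10$.

**Part (b).** Multiply $(x,y)$ by $\sqrt2$. Its covariance becomes

$$
2\Lambda\otimes S+\begin{pmatrix}2-\mu&-\mu\\-\mu&2-\mu\end{pmatrix}\otimes I.
$$

We may thus write $x=f+\xi$ and $y=f+\xi'$. Here $f\sim\mathcal N(0,S)$ is independent of the i.i.d. Gaussian pairs $(\xi_t,\xi_t')$, whose covariance is the $2\times2$ matrix above. Set

$$
\beta=-\frac\mu{2-\mu},\qquad\gamma=(1-\beta)f,\qquad e=\xi'-\beta\xi.
$$

Then (1) holds, and $e$ is independent of $(f,\xi)$ and white with level at most $2$. Also, $\Sigma_x\succeq I$. So the model lies in $\mathcal W(R)$.

Since $|d\beta/d\mu|\ge1/2$, the two ranges of $\beta$ are at distance at least $g/4$. The testing argument again gives the lower bound $g/10$. ∎
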